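\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\rbar}{\bar{r}}
\newcommand{\dhat}{\hat{d}}

\begin{document}
\title{Tight Limits on Powering Down the Links of a Load-Balanced Router Using Only Port Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews and Zhang size the active middle stage of a Load-Balanced Router by the maximum port load, and ask whether the average load could be used instead. We study this question when individual links can be switched off and, as in their look-up table, the choice must be made from the input and output loads alone.

Consider $n$ inputs, $n$ outputs and a fixed speedup above one. Let the port loads, measured in link rates, have average at most $d$ and maximum at most $zd$. We prove that $(1+o(1))\,d\ln z/\ln\ln z$ active links per port are necessary and sufficient in the worst case, when $z\to\infty$, $z\le n$ and $d/\ln n\to\infty$. In the upper bound each port chooses its links from its own load, but the routing adapts to the traffic. With oblivious routing, one hot input and one hot output can force nearly $zd$ links per port. We also determine, up to a constant factor, the optimum for every individual load vector with entries at least $\ln n$, and we give a worst-case delay bound for window-constrained traffic.
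\end{abstract}

\section{Introduction}

A {\em Load-Balanced Router}~\cite{CLJ,Keslassy} sends every packet from its input to its output by way of a middle stage. Andrews and Zhang~\cite{AZ} analyzed the queues and delays that result when part of this stage is turned off to save energy. In this work we determine how much further such savings can be taken.

In their scheme the busiest input or output determines how much of the middle stage stays on. A single port at line rate therefore keeps the whole fabric powered, however quiet the other ports are. Their paper closes by asking whether the active part could follow the {\em average} load instead.

Switching off unneeded equipment has been studied in several other settings. Giroire, Mazauric and Moulierac~\cite{GMM} minimize the number of active links for given demands. ElasticTree~\cite{Heller} includes a heuristic that sizes a fat tree from its port counters, and Han et al.~\cite{Han} activate uplinks in stages according to local backlog. Ilsen et al.~\cite{Ilsen} select links without knowing the demands, so that every originally routable traffic matrix remains routable after being scaled down by a common factor. We know of no earlier bound that says how close to the average one can get when the port loads are known and unequal but the matrix is unknown.

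\subsection{Motivation for Using Port Loads}

The appeal of two-hop random routing~\cite{Valiant} is that it needs no traffic matrix. Bounds on the total rate of each port suffice, and the traffic may shift arbitrarily within them. The energy-saving scheme of \cite{AZ} keeps this feature. Its authors suggest a precomputed table that maps measured input and output loads to a configuration. Such a table can be consulted at the slow pace at which hardware is powered up and down, even if the matrix changes much faster. Our lower bounds apply to every table of this kind.

\subsection{Energy Consideration for Individual Links}

If only whole middle nodes are counted, the question of \cite{AZ} has an immediate negative answer. A port has one link to each middle node, so the busiest port needs a number of nodes proportional to its load. We therefore measure the active middle stage more finely, by its number of active links, or equivalently by the number of powered interfaces on the middle nodes.

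Each link is either off or on at full power. (If the power of a link were proportional to its traffic, uniform splitting would already follow the average.) The difficulty is that a lightly loaded port has two conflicting needs. It must share nodes with other light ports in order to reach them. It must also use different nodes from them, because together they may feed one heavy port.

\subsection{Model and Definition}

As in \cite{AZ}, there are $n\ge2$ inputs, $m$ middle nodes and $n$ outputs, indexed by $i$, $j$ and $k$ respectively. A {\em port} is an input or an output. Every port has line rate $1$ and has a link of rate $\alpha/m$ to every middle node. We use the same speedup $\alpha$ in both meshes. No port is loaded above a known value $\rbar\le1$.

From here on all rates are measured in units of the link rate. Each link then has capacity $1$, and port loads are at most
$$\Delta=\rbar m/\alpha .$$
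The scheme of \cite{AZ} keeps $\lceil\rbar m\rceil=\lceil\alpha\Delta\rceil$ middle nodes active, with all of their links.

A traffic matrix $X=(x_{ik})$ has nonnegative entries. Its row and column sums are the {\em loads} of the ports. A {\em profile} is a vector $(d_v)$ of port loads with equal totals on the two sides.

For a set $S$ of active links, let $S_v$ be the set of middle nodes joined to port $v$. We say that $S$ {\em carries} $X$ if each $x_{ik}$ can be divided among the nodes of $S_i\cap S_k$ so that no link has load above $1$. This is necessary for bounded queues under constant-rate traffic $X$, whatever the routing and scheduling, since any limit point of the time-averaged flows is such a division.

We call $S$ {\em universal} for a profile if it carries every matrix whose loads are at most $(d_v)$. Every such matrix can be increased to one with loads exactly $(d_v)$. Hence a table that sees only port loads and never overloads the router must return a universal set.

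A universal set has $|S_v|\ge d_v$ for all $v$. For average load $d$ it therefore has at least $2nd$ links, and proportionality to the average would mean $O(nd)$ links. Let $L^*(d,\Delta)$ be the size of the smallest universal set, maximized over profiles with average at most $d$ and maximum at most $\Delta$.

Finally, for $z\ge0$ define $\Lambda(z)\ge1$ by
$$\Lambda(z)^{\Lambda(z)}=1+z .$$
Since $y^y$ is convex and increasing for $y\ge1$, the function $\Lambda$ is concave and increasing. As $z\to\infty$ we have $\Lambda(z)\sim\ln z/\ln\ln z$.

\subsection{Results}

\begin{itemize}
\item
In Section~\ref{s:hot} we consider oblivious routing, in which the splitting ratios depend only on the profile. With one hot port on each side, and with the other ports together carrying many times the line rate, almost $2n\Delta$ links are needed. Within this class, which includes the routing of \cite{AZ}, dependence on the maximum is unavoidable.

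\item
In Sections~\ref{s:lower} to \ref{s:tradeoff} we allow any routing and prove our main result. Fix $\alpha>1$ and let $z=\Delta/d$. If $z\to\infty$, $z\le n$ and $d/\ln n\to\infty$, then
$$L^*(d,\Delta)=(1+o(1))\,2nd\,\frac{\ln z}{\ln\ln z}.$$
Thus no table based on port loads is proportional to the average, but the overhead factor $\alpha z$ of \cite{AZ} can be cut to about $\ln z/\ln\ln z$. The lower bound allows a controller that sees all loads. The upper bound needs each port to see only its own load, and it uses no more middle nodes than \cite{AZ}.

\item
In Section~\ref{s:profile} we give a formula, computable in $O(n^2)$ steps, for the size of the best universal set of any one profile. It is correct up to a factor depending only on $\alpha>1$, provided that all loads are at least $\ln n$.

\item
In Section~\ref{s:delay} we show that a standard greedy rule routes packets online over a universal set with some spare capacity. If the port loads are respected in every time window, the worst-case delay is a logarithmic number of windows. The rule reads counters at both ports of a packet, which the routing of \cite{AZ} does not need to do.

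\item
In Section~\ref{s:numerical} we work out an explicit finite example.
\end{itemize}

\section{Throughput Analysis for a Hot Spot}
\label{s:hot}

In the {\em hot-spot profile} one input and one output have load $\Delta$. All other ports are {\em light} and have load $w$, where $0<w\le\Delta$.

An {\em oblivious} routing fixes fractions $f_{ik}(j)\ge0$ with $\sum_jf_{ik}(j)=1$ and sends $f_{ik}(j)x_{ik}$ through node $j$. The fractions may depend on the whole profile but not on $X$.

\begin{theorem}
\label{t:oblivious}
An oblivious routing that overloads no link for any matrix within the hot-spot profile uses at least $2\Delta(n-1-m/w)$ links.
\end{theorem}
\begin{proof}
Let $k$ be the hot output, and let $H_j$ be the set of light inputs with $f_{ik}(j)>1/\Delta$. If $w|H_j|\ge\Delta$, these inputs can send a total of $\Delta$ to $k$, which overloads link $jk$. So $w|H_j|<\Delta$, and all of them may send $w$ to $k$ simultaneously. It follows that $\sum_{i\in H_j}f_{ik}(j)\le1/w$.

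The sum of $f_{ik}(j)$ over all light $i$ and all $j$ is $n-1$. Terms above $1/\Delta$ contribute at most $m/w$. At least $\Delta(n-1-m/w)$ terms are therefore positive, and each requires its own link $ij$. The same argument applies to the hot input and the light outputs.
\end{proof}

When $nw/m\to\infty$ this bound is $(1-o(1))2n\Delta$. For comparison, uniform splitting over $\lceil\Delta\rceil$ nodes uses $2n\lceil\Delta\rceil$ links.

The same profile explains two hypotheses of our upper bound for general routing. First, some speedup is needed. If $\alpha=\rbar=1$ then $\Delta=m$, and any light inputs with total load at least $\Delta$ must together reach all $m$ nodes. Each node is then joined to all but at most $\Delta/w$ of the light inputs. Second, $n$ cannot be arbitrarily large. A set of fewer than $\Delta$ nodes can equal $S_i$ for fewer than $\Delta/w$ light inputs $i$. So all but $2^m\Delta/w$ of the light inputs have at least $\Delta$ links.

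\section{Overview of Link Analysis}

We first place the problem among related ones and then outline the proofs.

\subsection{Relationship with Network Design and Superconcentrators}

Specifying traffic by port totals is known as the hose model~\cite{FST,Duffield}. Goyal, Olver and Shepherd~\cite{GOS} proved a logarithmic gap between oblivious and dynamic routing in robust network design. There, capacity can be bought in any amount at linear cost. Here a link has a fixed capacity and a fixed cost, and our main bound compares dynamic routing with the traffic volume itself.

Our methods are closest to those for depth-two superconcentrators, whose optimal size was shown by Radhakrishnan and Ta-Shma~\cite{RT} to be $\Theta(n\log^2n/\log\log n)$. From that literature we borrow two ideas. One is to charge well-separated scales to disjoint parts of the middle layer. The other is to build one random expanding graph per scale; the use of such random graphs goes back to Pinsker~\cite{Pinsker}.

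The requirements differ, however. A superconcentrator joins any two sets of unit terminals of equal size, in a pairing of its own choice. We must serve prescribed pairs, and the scales arise from unequal loads. When all loads equal $d$, our problem is solved by $\lceil d\rceil$ common nodes.

\subsection{Our Approach}

\paragraph{Force light ports to serve many scales}
Suppose that the inputs have loads $1,1,1$ and the outputs have loads $2,1,0$. With six links, each port would have exactly as many links as its load. Every input must reach the one node of the second output, and then the first output can receive only one unit. Our lower bound repeats this conflict at about $\Lambda(z)$ scales. At each scale, either the heavy outputs have far more links than their load, or the light inputs need a fresh set of links.

\paragraph{Give each scale a block of nodes}
For the upper bound we round each load up to one of a few thresholds. A port joins the whole block of its own threshold. It also joins slightly more than $d_v$ nodes in each block that belongs to a higher threshold on the opposite side. Expansion allows the heavier end of each flow to spread that flow without overloading the lighter end.

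\paragraph{Choose the thresholds}
If consecutive thresholds have ratio $a$, a typical port pays $O(a)$ times its load for its own block. It pays about $\ln z/\ln a$ times its load for the others. Taking $a$ to be a small multiple of $\Lambda(z)$ matches the lower bound. For a single profile we show that good thresholds can be read off from any universal set.

\section{Analytical Bounds on Active Links}

Besides the max-flow min-cut theorem, we need only the following inequality~\cite{McDiarmid}.

\begin{theorem}[Bounded Differences]
\label{t:mcd}
Let $Y$ be a function of $s$ independent random variables that changes by at most $1$ when any one of them is changed. For all $t>0$,
$$\Pr[Y\le E[Y]-t]\le e^{-2t^2/s}.$$
\end{theorem}

\subsection{Lower bound analysis}
\label{s:lower}

\begin{theorem}
\label{t:lower}
For every $0<\ve<1$ there is a $z_0$ such that the following holds whenever $z=\Delta/d$ satisfies $z_0\le z\le n$. There are a profile with average at most $d$ and maximum at most $\Delta$, and a random matrix $X$ that always has exactly this profile, such that any link set $S$ that carries $X$ with probability $q$ satisfies
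$$|S|\ge q(1-\ve)\,2nd\,\Lambda(z).$$
The number of middle nodes is unrestricted.
\end{theorem}

\begin{proof}
Put
$$\theta=\frac{\ve}{5},\qquad w=\frac{d}{1+\theta},$$
$$K=\lfloor(1-\theta)\Lambda(z)\rfloor,\qquad g=\lceil4K/\theta^2\rceil .$$
As $z\to\infty$ we have $\ln(Kg^K/\theta)\sim K\ln K$, while $K\ln K\le(1-\theta)\ln(1+z)$. Hence for large $z$,
\begin{equation}
Kg^K/\theta\le z\le n,\qquad K\ge(1-\theta)^2\Lambda(z).
\label{eq:K}
\end{equation}

{\em The profile.} For $\ell=1,\dots,K$, each side has
$$n_\ell=\left\lfloor\frac{\theta n}{Kg^\ell}\right\rfloor\ge\frac{\theta n}{2Kg^\ell}$$
{\em heavy} ports of {\em level} $\ell$, each with load $g^\ell w$. The inequality holds because, by (\ref{eq:K}), the number being rounded is at least $1$. The remaining $n'$ ports on each side are {\em light} and have load $w$. Since $\sum_\ell n_\ell g^\ell\le\theta n$, we have $n'\ge(1-\theta)n$, and the average load is at most $(1+\theta)w=d$. The maximum load is $g^Kw\le\Delta$.

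{\em The matrix.} Give each heavy output $u$ of level $\ell$ a set $A_u$ of $g^\ell$ light inputs. Choose these sets uniformly at random subject to being disjoint, which is possible as $\theta n\le n'$. Every input of $A_u$ sends $w$ to $u$. In the same way, each heavy input sends $w$ to each member of its own random set of light outputs. Equally many light inputs and light outputs remain, and we match them at rate $w$.

{\em The count.} Fix $S$, and let $u_\ell$ be a level-$\ell$ output with the fewest links. Call level $\ell$ {\em sparse} if
$$|S_{u_\ell}|\le(2K/\theta)\,g^\ell w .$$
If $\ell$ is not sparse, its outputs have at least $n_\ell(2K/\theta)g^\ell w\ge nw$ links in total.

If $\ell$ is sparse, let $U_\ell$ be $S_{u_\ell}$ with the sets $S_{u_{\ell'}}$ removed for all sparse $\ell'<\ell$. The sets $U_\ell$ are disjoint and depend only on $S$. The number of nodes removed is at most
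$$\frac{2K}{\theta}\sum_{\ell'<\ell}g^{\ell'}w\le\frac{4K}{\theta}g^{\ell-1}w\le\theta g^\ell w .$$
Each of them can pass at most one unit to $u_\ell$. So whenever $S$ carries $X$, at least $(1-\theta)g^\ell w$ units flow from $A_{u_\ell}$ into $U_\ell$, and
$$\sum_{i\in A_{u_\ell}}|S_i\cap U_\ell|\ge(1-\theta)g^\ell w .$$
Each light input lies in $A_{u_\ell}$ with probability $g^\ell/n'$. Taking expectations gives
$$\sum_{i\ \mathrm{light}}|S_i\cap U_\ell|\ge q(1-\theta)n'w\ge q(1-\theta)^2nw .$$

Every level thus accounts for at least $q(1-\theta)^2nw$ links at light inputs or heavy outputs, and no link is counted twice. By symmetry the same holds for light outputs and heavy inputs. By (\ref{eq:K}),
$$|S|\ge2q(1-\theta)^2Knw\ge q(1-\theta)^5\,2nd\,\Lambda(z),$$
and $(1-\theta)^5\ge1-\ve$.
\end{proof}

A universal set has $q=1$. Because the bound is linear in $q$, it also applies to the expected size of a randomly chosen link set that succeeds with probability at least $q$ on each fixed matrix.

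The loss comes from not knowing the matrix. Each value of $X$ is a disjoint union of stars. For a known star, lay its flows end to end starting at $0$ and send the part in $[j-1,j]$ through node $j$. This uses at most $d_v+2$ links at port $v$, and at most $2n(d+2)$ links in all.

\subsection{Single block analysis}

We now turn to upper bounds. Fix $\alpha>1$, and fix $\eta>0$ such that $1/\eta$ is an integer and
\begin{equation}
\eta\le1/20,\qquad 1/\alpha\le1-5\eta,\qquad 2\alpha\eta^3\le1 .
\label{eq:eta}
\end{equation}
Until the end of Section~\ref{s:profile}, constants in $O(\cdot)$ depend only on $\alpha$ and $\eta$. Let $d_0$ be the least integer with $d_0\ge1/\eta$ and
$$\sum_{s\ge d_0}e^{-2\eta^4s}\le\frac1{4n}.$$
Then $d_0=O(\ln n)$. Our first lemma provides link choices that expand for all loads at once.

\begin{lemma}
\label{l:expand}
Let $B$ be a set of $b\ge1$ nodes. Each port $v$ can be given a sequence of nodes of $B$ with the following property. Write $R_v(t)$ for the set of nodes among its first $t$ terms. For every set $A$ of ports and all integers $s_v\ge d_0$ $(v\in A)$ with sum $s$,
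\begin{equation}
\Bigl|\bigcup_{v\in A}R_v(s_v)\Bigr|\ge\frac{s}{1+s/b}-\eta^2s .
\label{eq:expand}
\end{equation}
\end{lemma}
\begin{proof}
Choose all terms independently and uniformly from $B$. For fixed nonempty $A$ and fixed $(s_v)$, the union has expected size
$$b\bigl(1-(1-1/b)^s\bigr)\ge b(1-e^{-s/b})\ge\frac{s}{1+s/b}.$$
By Theorem~\ref{t:mcd}, (\ref{eq:expand}) fails with probability at most $\prod_{v\in A}e^{-2\eta^4s_v}$. The sum of these products over all choices is at most $(1+\frac1{4n})^{2n}-1\le e^{1/2}-1<1$.
\end{proof}

The second lemma turns expansion into a routing between one port and its partners. We write $c(A)=\sum_{v\in A}c_v$.

\begin{lemma}
\label{l:hall}
Let $D>0$, and let each port $v$ in a set $V$ have a node set $R_v$ and a number $c_v>0$. Suppose that $|\bigcup_{v\in A}R_v|\ge c(A)$ for all $A\subseteq V$ with $c(A)\le D+\max_vc_v$. If $0\le y_v\le c_v$ and $\sum_vy_v\le D$, then each $y_v$ can be divided among the nodes of $R_v$ so that every node gets at most $y_v/c_v$ from $v$ and at most $1$ in total.
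\end{lemma}
\begin{proof}
The conclusion is preserved under convex combinations of vectors $y$. We may therefore assume that $y$ is a vertex of the polytope given by $0\le y_v\le c_v$ and $\sum_vy_v\le D$. At most one coordinate of a vertex lies strictly between $0$ and $c_v$. So the support $A$ of $y$ has $c(A)\le D+\max_vc_v$, and the hypothesis applies to all subsets of $A$. By max-flow min-cut, the amounts $c_v$ for $v\in A$ can be divided among the sets $R_v$ with at most $1$ at each node. Multiply the shares of $v$ by $y_v/c_v$.
\end{proof}

\subsection{Assembling the blocks}

We use $M=\lceil\alpha\Delta\rceil\le m$ middle nodes. Put
$$h=\eta^3M,\qquad \dhat_v=\max\{\lceil d_v\rceil,d_0\}.$$
Port $v$ is {\em small} if $\dhat_v\le h$, and {\em large} otherwise.

Each side of the router has a finite set of {\em thresholds} in $[d_0,h]$, which is empty if $h<d_0$. We require that any two thresholds of one side differ by a factor of at least $2$. We also require that each small port $v$ has a threshold on its own side that is at least $\dhat_v$. Let $\tau(v)$ be the least such threshold. Let $\nu(v)$ be the number of thresholds on the opposite side that are at least $\dhat_v$.

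Each threshold $\tau$ of each side receives a separate block of $\lceil4\tau/\eta\rceil\le5\tau/\eta$ nodes. The thresholds of one side sum to at most $2h$, so these blocks take at most $20h/\eta\le\eta M$ nodes. The remaining $b_0\ge(1-\eta)M$ nodes form the {\em main block}. In every block we fix sequences as in Lemma~\ref{l:expand}.

A large port activates all its links to the main block. A small port $v$ activates its links to
\begin{itemize}
\item the whole block of $\tau(v)$, which we call its {\em home block};
\item the set $R_v(\lceil(1+3\eta)\dhat_v\rceil)$ in the block of each opposite-side threshold that is at least $\dhat_v$;
\item the set $R_v(\dhat_v/\eta^2)$ in the main block.
\end{itemize}

\begin{lemma}
\label{l:construct}
If all $d_v\le\Delta$, this link set is universal. A large port has at most $\dhat_v/\eta^3$ links, and a small port has at most
\begin{equation}
5\tau(v)/\eta+(1+4\eta)\dhat_v\,\nu(v)+\dhat_v/\eta^2 .
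\label{eq:count}
\end{equation}
\end{lemma}
\begin{proof}
The counts follow from $M=h/\eta^3$ and $\eta\dhat_v\ge1$. Now let $X$ have loads at most $(d_v)$, and write $x_{uv}$ for the traffic between ports $u$ and $v$ on opposite sides.

{\em Two small ports.} Assign each such flow to the endpoint with the larger $\dhat$, breaking ties arbitrarily. We route the flows assigned to $u$ through its home block, which has $b\ge4\tau(u)/\eta$ nodes. Apply Lemma~\ref{l:hall} to the opposite-side ports $v$ with $\dhat_v\le\tau(u)$, taking $c_v=\dhat_v$ and $D=\tau(u)$.

To check the hypothesis, let $c(A)\le2\tau(u)$. The sum $s$ in Lemma~\ref{l:expand} satisfies $(1+3\eta)c(A)\le s\le2c(A)\le\eta b$. By (\ref{eq:expand}), the ports of $A$ reach at least
$$(1-2\eta)s\ge(1-2\eta)(1+3\eta)c(A)\ge c(A)$$
nodes of the block, as required.

The links of $u$ to its home block carry only flows assigned to $u$, so their loads are at most $1$. A link from $v$ to a block of the opposite side has load at most $\sum_ux_{uv}/\dhat_v\le1$.

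{\em A large and a small port.} Let $u$ be large, and let $Y_u$ be its total traffic with small ports. Put
$$D=(1-4\eta)M,\qquad \mu_u=\eta+Y_u/D .$$
Apply Lemma~\ref{l:hall} in the main block to the small ports $v$ opposite $u$, with $c_v=\dhat_v/\eta$ and $y_v=x_{uv}/\mu_u$. Then $y_v\le c_v$ and $\sum_vy_v\le D$.

Since $c_v\le\eta^2M$, the hypothesis concerns only sets with $c(A)\le(1-3\eta)M\le(1-2\eta)b_0$. Here $s=c(A)/\eta$, and the right side of (\ref{eq:expand}) is
$$\frac{c(A)}{\eta+c(A)/b_0}-\eta c(A)\ge\frac{c(A)}{1-\eta}-\eta c(A)\ge c(A).$$
Multiply the resulting division by $\mu_u$. Each link of $u$ now has load at most $\mu_u$. Each main-block link of a small port $v$ has total load at most $\sum_ux_{uv}/c_v\le\eta$.

{\em Two large ports.} Split these flows uniformly over the main block. As $b_0\ge D$ and $\Delta\le(1-5\eta)M$, the total load on a link of a large port $u$ is at most
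$$\mu_u+\frac{d_u-Y_u}{b_0}\le\eta+\frac{\Delta}{D}\le\eta+\frac{1-5\eta}{1-4\eta}\le1 .$$
All flows have been routed and no link is overloaded.
\end{proof}

\subsection{The tradeoff between maximum and average load}
\label{s:tradeoff}

We now choose thresholds that do not depend on the profile. Let
$$\tau_1=h,\qquad\tau_{\ell+1}=\frac{\tau_\ell}{2+\eta^2\ell},$$
and give both sides all the $\tau_\ell$ that are at least $d_0$. The links of a port then depend on no load but its own.

Let $v$ be small, with $\tau_{\ell+1}<\dhat_v\le\tau_\ell$. Then $\nu(v)=\ell$ and $\tau(v)\le(2+\eta^2\ell)\dhat_v$. So (\ref{eq:count}) is at most
$$\dhat_v\bigl((1+9\eta)\ell+O(1)\bigr).$$

It remains to bound $\ell$. Since a small port exists, $M\ge\eta^{-3}$. Hence $M\le2\alpha\Delta$, and (\ref{eq:eta}) gives $h\le\Delta$. If $p=\ell-1\ge1$, then
$$\frac{\Delta}{\dhat_v}\ge\frac{\tau_1}{\tau_\ell}\ge\eta^{2p}p!\ge\left(\frac{\eta^2p}{e}\right)^p .$$
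For $p\ge(e/\eta^2)^{1+1/\eta}$ the last expression is at least $p^{p/(1+\eta)}\ge y^y$, where $y=p/(1+\eta)$. In all cases, therefore, $\ell\le(1+\eta)\Lambda(\Delta/\dhat_v)+O(1)$. It follows that every port, small or large, satisfies
\begin{equation}
|S_v|\le\dhat_v\bigl((1+11\eta)\Lambda(\Delta/\dhat_v)+O(1)\bigr).
\label{eq:port}
\end{equation}

Suppose that the average load is at most $d$. Then $H=\sum_v\dhat_v\le2n(d+d_0)$. Because $\Lambda$ is concave and positive, $\Lambda(z)/z$ is decreasing, and so $H\Lambda(2n\Delta/H)$ increases with $H$. Together with Jensen's inequality this gives
\begin{align*}
\sum_v\dhat_v\Lambda(\Delta/\dhat_v)&\le H\Lambda(2n\Delta/H)\\
&\le2n(d+d_0)\Lambda(\Delta/d).
\end{align*}
Sum (\ref{eq:port}) over the ports with $\eta\le\ve/11$. Combining the outcome with Theorem~\ref{t:lower}, we obtain the main result.

\begin{theorem}
\label{t:main}
Fix $\alpha>1$ and $\ve>0$. There is a constant $C$ such that for all $n\ge2$ and $\Delta>0$ there is a rule with the following properties. It uses at most $\lceil\alpha\Delta\rceil$ middle nodes, and each port chooses its links from its own load. For every profile with maximum at most $\Delta$ and average at most $d$, the chosen set is universal and has at most
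$$2n(d+C\ln n)\bigl((1+\ve)\Lambda(\Delta/d)+C\bigr)$$
links. Consequently, if $z=\Delta/d\to\infty$, $z\le n$ and $d/\ln n\to\infty$, then
$$L^*(d,\Delta)=(1+o(1))\,2nd\,\frac{\ln z}{\ln\ln z}.$$
\end{theorem}

To restate this in the units of \cite{AZ}, let $\rho=\alpha d/m$ bound the average utilization of the lines. Under the same conditions, the fraction of all $2nm$ links that must stay on in the worst case is asymptotic to
$$\frac{\rho}{\alpha}\cdot\frac{\ln(\rbar/\rho)}{\ln\ln(\rbar/\rho)}.$$
The scheme of \cite{AZ} keeps a fraction of about $\rbar$. The condition $z\le n$ is natural, since no profile has a maximum more than $n$ times its average.

\subsection{Dealing with individual profiles}
\label{s:profile}

Many profiles are easier than the worst case. We show that suitable thresholds are nearly optimal for each one. Assume that all loads are positive. For a finite set $T$ of positive numbers, let $\tau_T(y)$ be its least element that is at least $y$, or $\infty$ if there is none. Let $\nu_T(y)$ be the number of its elements that are at least $y$. Define
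$$\Phi_{\rm out}=\min_T\Bigl(\sum_k\tau_T(d_k)+\sum_id_i\,\nu_T(d_i)\Bigr).$$
Define $\Phi_{\rm in}$ by exchanging inputs and outputs, and put $\Phi=\Phi_{\rm in}+\Phi_{\rm out}$.

In $\Phi_{\rm out}$ we may discard elements of $T$ to which no output is rounded, and lower each other element to the largest load rounded to it. So $T$ may be taken to consist of output loads. The cost due to an element depends only on that element and its predecessor. A shortest-path computation over the sorted loads therefore finds $\Phi$ in $O(n^2)$ arithmetic steps.

\begin{theorem}
\label{t:profile}
For any profile with positive loads, every universal set has at least $\Phi/9$ links. If $\alpha>1$ and all loads lie in $[\ln n,\Delta]$, there is a universal set on $\lceil\alpha\Delta\rceil$ nodes with at most $C_\alpha\Phi$ links, where $C_\alpha$ depends only on $\alpha$.
\end{theorem}
\begin{proof}
{\em Lower bound.} Let $S$ be universal, with $L_{\rm in}$ links at inputs and $L_{\rm out}$ at outputs. Both numbers are at least $W=\sum_id_i=\sum_kd_k$.

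Put $t_0=0$. For $\ell=1,2,\dots$, let $k_\ell$ have the fewest links among the outputs with load above $4t_{\ell-1}$. Let $t_\ell=|S_{k_\ell}|$ and $D_\ell=d_{k_\ell}$. Stop when there is no such output, and take $T=\{4t_1,4t_2,\dots\}$. Note that $t_\ell\ge D_\ell>4t_{\ell-1}$.

Every output $k$ satisfies $4t_{\ell-1}<d_k\le4t_\ell$ for some $\ell$. It was a candidate at step $\ell$, so $\tau_T(d_k)=4t_\ell\le4|S_k|$. Hence $\sum_k\tau_T(d_k)\le4L_{\rm out}$.

Let $U_\ell=S_{k_\ell}\setminus\bigcup_{\ell'<\ell}S_{k_{\ell'}}$. At most $\frac43t_{\ell-1}<D_\ell/3$ nodes are removed here. Let $W_\ell$ be the total load of the inputs with $d_i\le D_\ell$. Partition these inputs greedily into groups with load in $[D_\ell,2D_\ell)$ and a remainder with load below $D_\ell$. There are at least $(W_\ell-D_\ell)/(2D_\ell)$ groups. Any one group might send $D_\ell$ to $k_\ell$, so it has at least $2D_\ell/3$ links into $U_\ell$.

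Thus at least $(W_\ell-D_\ell)/3$ input links enter $U_\ell$. The sets $U_\ell$ are disjoint and $\sum_\ell D_\ell\le W$, so
$$\sum_\ell W_\ell\le3L_{\rm in}+W .$$
If $4t_\ell\ge d_i$ and step $\ell$ is not the last, then $D_{\ell+1}>d_i$. Therefore $\sum_id_i\nu_T(d_i)\le W+\sum_\ell W_\ell$, and
$$\Phi_{\rm out}\le4L_{\rm out}+3L_{\rm in}+2W\le5L_{\rm out}+4L_{\rm in}.$$
Adding the symmetric inequality gives $\Phi\le9|S|$.

{\em Upper bound.} Choose $\eta$ satisfying (\ref{eq:eta}) as a function of $\alpha$. Since $d_v\ge\ln n$, there is a $\gamma=O(1)$ with $\dhat_v\le\gamma d_v$ for all $v$. As $\Phi\ge\sum_vd_v$, the large ports have $O(\Phi)$ links in total. If there are no small ports we use no thresholds and are done. So assume that $h\ge d_0$.

Let $T$ attain $\Phi_{\rm out}$ and consist of output loads. For $t\in T$, let $t'$ be the least of the numbers $h,h/2,h/4,\dots$ that is at least $\min\{h,\gamma t\}$. Then $d_0\le t'\le2\gamma t$. Use the distinct values $t'$ as output thresholds, and define the input thresholds symmetrically.

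For a small output $k$ and $t=\tau_T(d_k)$, we have $t'\ge\dhat_k$. So $\tau(k)$ exists and is at most $2\gamma\tau_T(d_k)$. For an input $i$, a threshold $t'\ge\dhat_i$ either comes from some $t\ge d_i$ or lies in $[d_i,2\gamma d_i]$. So $\nu(i)\le\nu_T(d_i)+O(1)$. The same holds with the sides exchanged. Summing (\ref{eq:count}) over the small ports gives $O(\Phi)$.
\end{proof}

For example, suppose that the loads are at least $\ln n$ and lie in a bounded number of ranges of the form $[y,2y]$. Taking the upper ends of these ranges for $T$ gives $\Phi=O(nd)$. A single hot spot is thus compatible with proportionality to the average once routing is adaptive. The obstruction in Theorem~\ref{t:lower} requires many scales.

\subsection{Queues and delay}
\label{s:delay}

So far the routing has been a division of a known matrix. We now route packets one at a time without knowing the matrix. The method is exponential link pricing, as used for online routing by Aspnes et al.~\cite{AAFPW} and for adversarial packet traffic by Andrews et al.~\cite{AFGZ}. We include the analysis to show the delay it gives here.

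Packets have unit size and links serve them in FIFO order. A {\em frame} is the time $m/\alpha$ that a link needs for one packet. The router starts empty. Divide time into windows of $P\ge1$ frames, and assume that in each window at most $Pd_v$ arriving packets have port $v$ as their input or output. Leaky-bucket traffic with rate $d_v$ and burst $\sigma$ at each port satisfies this with $d_v+\sigma/P$ in place of $d_v$.

Fix $0<\ve\le1$ and put $\lambda=1+\ve/(2P)$. Each active link $e$ has a counter $q_e$, kept at its port and initially $0$. A packet from $i$ to $k$ takes the node $j\in S_i\cap S_k$ that minimizes $\lambda^{q_{ij}}+\lambda^{q_{jk}}$, and both counters increase by $1$. We assume that these reads and updates are immediate. At the end of each window every counter becomes $\max\{0,q_e-P\}$.

\begin{theorem}
\label{t:delay}
If $S$ is universal for the loads $(1+\ve)d_v$, then under the assumptions above every packet crosses both meshes within
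$$\frac{15P}{\ve}\ln\frac{12|S|}{\ve^2}\ \text{ frames.}$$
\end{theorem}
\begin{proof}
Let $\Psi$ and $\Psi'$ be the values of $\sum_{e\in S}\lambda^{q_e}$ at the start of a window and just before the decrease at its end. By universality, the packets of the window have a fractional routing with at most $P/(1+\ve)$ on each link.

A packet raises the sum by $\lambda-1$ times the price of its chosen path. That price is at most the average price of the packet's paths in the fractional routing. Prices only rise during the window, so
$$\Psi'-\Psi\le(\lambda-1)\frac{P}{1+\ve}\Psi' .$$
Hence $\Psi'\le\frac{2+2\ve}{2+\ve}\Psi\le\frac43\Psi$. Since $\lambda^P\ge1+\ve/2$, the next window starts with a sum of at most
$$|S|+\frac{4(1+\ve)}{(2+\ve)^2}\Psi\le|S|+\frac{\Psi}{1+\ve^2/8}.$$
By induction $\Psi\le(1+8/\ve^2)|S|$, and so $\Psi'\le12|S|/\ve^2$. As $\ln\lambda\ge\ve/(4P)$, no counter ever exceeds
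$$Q=(4P/\ve)\ln(12|S|/\ve^2).$$

An interval of $t$ frames contains at most $t/P+1$ decreases. So at most $t+Q+P$ packets are assigned to any one link during it. Applying this from the start of a busy period shows that the delay in the first mesh is at most $Q+P$.

Packets that reach a link of the second mesh during an interval of length $t$ were therefore assigned to it during an interval of length $t+Q+P$. There are at most $t+2(Q+P)$ of them, and the delay in the second mesh is at most $2(Q+P)$. The total $3(Q+P)$ is within the stated bound.
\end{proof}

If all $d_v\le\Delta$ and $1+\ve<\alpha$, a suitable $S$ on the same $\lceil\alpha\Delta\rceil$ nodes comes from Theorem~\ref{t:main}, applied with $(1+\ve)\Delta$ and $\alpha/(1+\ve)$. For fixed $P$ and $\ve$ the delay is $O(\ln(nm))$ frames. This is also the scale at which the tail bounds of \cite{AZ} fall below $1$ for a fixed speedup.

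\section{Numerical Results}
\label{s:numerical}

The factor $\Lambda(z)$ grows very slowly. It equals $2$, $3$, $4$ and $5$ at $z=3$, $26$, $255$ and $3124$. The constant $C$ in Theorem~\ref{t:main} is large, however, so that theorem does not by itself give a design of practical size. The following explicit example shows that blocks and expansion can already save many links in a finite router.

Take $n=993$, $m=981$ and the hot-spot profile with $\Delta=440$ and $w=20$. The hot ports run at line rate, so $\alpha=981/440$.

Join all light ports to $20$ common nodes, and split the traffic between light ports uniformly over these. Identify the other $961$ nodes with the points of the affine plane of order $31$, and join both hot ports to all of them. The plane has $992$ lines. On each side, give every light port a different line and join it to the $31$ points of that line.

Two lines share at most one point. So any $t\le23$ lines cover at least $31t-\binom t2\ge20t$ points. Lemma~\ref{l:hall} with $c_v=20$ and $D=440$ then routes the traffic between each hot port and the light ports. If the two hot ports exchange $y$ units, the capacity left for them is at least $961-2(440-y)\ge y$. The set is therefore universal.

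Table~\ref{tab} compares it with the alternatives. Every oblivious routing needs more than eight times as many links.

\begin{table}[t]
\caption{Active links for the hot-spot example.}
\label{tab}
\centering
\begin{tabular}{lr}
\hline
$\lceil\rbar m\rceil$ whole nodes, as in \cite{AZ} & 1,948,266\\
Uniform splitting over $\Delta$ nodes & 873,840\\
Oblivious lower bound (Theorem~\ref{t:oblivious}) & 829,796\\
Universal set from the affine plane & 103,106\\
Traffic volume $2nd$ & 40,560\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have examined the question of Andrews and Zhang for links that are switched on and off according to port loads. With oblivious routing the number of active links must follow the maximum load in the worst case. With adaptive routing and any fixed speedup above one, it can follow the average up to a factor asymptotic to $\ln z/\ln\ln z$, and no better. Here $z$ is the ratio of maximum to average, and the average is assumed to be large compared with $\ln n$ link rates.

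Our bounds are not shown to be tight for smaller average loads, and we have not determined how the optimum behaves as the speedup tends to one. It would also be useful to know whether the delay bound survives when the counters at the outputs can be read only after a lag.

\end{document}
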